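# A Verifiable Recovery Condition for Mixed Norm Block Sparse Representations, of Optimal Order on Tiled Gaussian Dictionaries with Long Blocks

Claude

*Autonomous unpublished manuscript*

Abstract—**We give a sufficient condition for exact and stable mixed norm recovery of all block $k$-sparse representations in a general $m\times n$ dictionary with blocks of length $d$. For blocks of full column rank, it contains the $(p,p)$-block mutual incoherence condition of Afdideh, Phlypo and Jutten. It also contains the verifiable condition of Juditsky, Kılınç Karzan, Nemirovski and Polyak. With Euclidean block norms and $n\ge2m$, both of these stop at $k=O(\sqrt{m/d})$. The new condition certifies every $k\le m/(3000d)$, which is the optimal order, for random dictionaries made of Gaussian tiles placed along a spectral expander. This holds with high probability when $d\ge C(n/m+\log n)$, for a large absolute constant $C$, and the verification takes $2^{O(n/m)}\mathrm{poly}(n)$ operations. On explicit dictionaries with long blocks and any fixed polynomial number of blocks, semidefinite programming alone certifies $k$ of order $(m/d)^{2/3}$.**

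Keywords. Block-sparsity, Verifiable recovery conditions, Block Overlap Constant (BOC), Block Uncertainty Principle (BUP), Square-root bottleneck.

## I. Introduction

Source localization, multi-band sampling and sensor networks all lead to linear systems with fewer equations than unknowns, in which the unknowns are switched on and off in groups. The model is

$$y=\Phi\beta=\sum_{j=1}^K\Phi[j]\beta[j],\tag{1}$$

where $\Phi[j]\in\mathbb R^{m\times d}$, $\beta[j]\in\mathbb R^d$ and $m<n=Kd$. A representation with at most $k$ nonzero blocks is *block $k$-sparse*. It is sought through the $\ell_{p,q}$ mixed norm problem

$$\min_\beta\ \sum_{j=1}^K\|\beta[j]\|_p^q\quad s.t.\quad y=\Phi\beta,\tag{2}$$

where $1\le p\le\infty$, $0\le q\le1$ and $0^0=0$. For $q=0$ the objective counts the active blocks, and for $q=1$ it is convex.

Put $r=m/d$. If all block $k$-sparse representations are recovered, any $2k$ blocks must be linearly independent, so $k\le r/2$. We ask how much of this range can be guaranteed by a condition that can be checked on a given dictionary.

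Afdideh, Phlypo and Jutten [1, Theorem 3] obtain uniqueness for $q=0$ under

$$k<\frac{1+(dM_{p,p})^{-1}}2,\qquad M_{p,p}=\frac1d\max_{i\ne j}\|\Phi^\dagger[i]\Phi[j]\|_{p\to p}.\tag{3}$$

Their argument needs blocks of full column rank, which is also necessary for uniqueness. Condition (3) extends that of Eldar, Kuppinger and Bölcskei for orthonormal blocks [2]. Elhamifar and Vidal use cumulative coherences [3]. Juditsky, Kılınç Karzan, Nemirovski and Polyak [4] replace the pseudo-inverses by an optimized contrast matrix, which gives the strongest general verifiable block condition known to us. For $n\ge2m$, condition (3) and the Euclidean case of [4] both stop at $k=O(\sqrt r)$ (Lemma 2). Iverson and Miller [5] recently passed the coherence bound by a constant factor, on symmetric dictionaries with $n/m\to1$.

Dense Gaussian dictionaries with long blocks allow $k$ proportional to $r$ [6]. However, no efficient way to confirm this for a given draw is known, and the related scalar certification problem is conditionally hard [7]. For $d=1$, special matrices pass the square root, through incidence geometry [8] or expander graphs [9], [10], [11]. Their block versions $A\otimes I_d$ cannot reach $m=O(kd)$ uniformly in $K/k$, because $\ell_1$ recovery requires $A$ to have order $k\log(K/k)$ rows [12].

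In this paper, the interaction between two blocks is divided into *leakage* and *overlap*. Leakage is summed over pairs, as in (3). Overlap enters through a square root and is controlled by an eigenvalue. The results are as follows.

- Theorem 1 gives a recovery condition for general dictionaries and all $p,q$ in (2). It contains (3) and the condition of [4].
- Theorem 2 shows that, for $p=2$, it certifies $k\le r/3000$ on tiled Gaussian dictionaries, with high probability when $d\ge C(n/m+\log n)$. The constant $3000$ does not depend on $n/m$. The verification takes polynomial time when $n/m=O(\log n)$.
- Theorem 3 gives structured dictionaries with long blocks on which, for $p=2$, polynomial-size semidefinite programs certify $k$ of order $r^{2/3}$, or of order $rm/n$.

Several tools are borrowed. Ordering coefficients and counting collisions over initial segments comes from Berinde et al. [9]. Bounding expansion by an eigenvalue is due to Tanner [13]. Spreading an encoded symbol along the edges of an expander is the idea of Alon, Edmonds and Luby [14]. The fourth moment certificate follows Barak et al. [15]. A related division into small and large interactions, made on the Gram matrix, appears in [8].

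## II. Block Sparsity and Detector Systems

Fix $p\in[1,\infty]$ and an integer $1\le k\le K$.

**Definition 1.** *A* **Detector System** *consists of matrices $H_1,\dots,H_V$ with $m$ rows, called detectors, and of a nonempty set $N_j\subset\{1,\dots,V\}$ for each block $j$. We write*

$$A_{vj}=H_v^T\Phi[j],\qquad \|z\|_H=\sum_{v=1}^V\|H_v^Tz\|_p.$$

The set $N_j$ lists the detectors used to observe block $j$. Different blocks may share detectors.

**Definition 2.** *The* **Gain** *of block $j$, the* **Energy**, *and the* **Leakage** *of block $j$ into block $i\neq j$ are*

$$g_j=\min_{\|u\|_p=1}\sum_{v\in N_j}\|A_{vj}u\|_p,\qquad \sigma=\max_j\max_{\|u\|_p=1}\Big(\sum_{v\in N_j}\|A_{vj}u\|_p^2\Big)^{1/2},$$

$$\ell_{ij}=\sum_{v\in N_i\setminus N_j}\|A_{vj}\|_{p\to p}.$$

*Let $\Lambda_j(s)$ be the largest sum of at most $s$ of the numbers $\ell_{ij}$, $i\ne j$, and set*

$$G=\min_j\big(g_j-\Lambda_j(k-1)\big),\qquad \Lambda=\max_j\Lambda_j(k).$$

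**Definition 3.** *Let $O_{ij}=|N_i\cap N_j|$ for $i\ne j$, and $O_{jj}=0$. The* **Block Overlap Constant (BOC)** *is the value of the semidefinite program*

$$\omega=\inf\big\{2k\gamma+\lambda_{\max}(Z):\ \gamma\ge0,\ Z=Z^T,\ O_{ij}\le\gamma+Z_{ij}\ \ \forall i,j\big\}.\tag{4}$$

Write $O(S,T)=\sum_{i\in S,j\in T}O_{ij}$. Each feasible pair in (4) gives $O(T,T)\le\gamma|T|^2+\lambda_{\max}(Z)|T|$. Hence $\omega\ge0$ and

$$O(T,T)\le\omega|T|\qquad\text{whenever }|T|\le2k.\tag{5}$$

The choice $\gamma=\max O_{ij}$, $Z=-\gamma I$ shows that

$$\omega\le(2k-1)\max_{i,j}O_{ij}.\tag{6}$$

### A. Block Uncertainty Principle and Recovery Condition using the Block Overlap Constant

Set

$$\alpha_1=G-\tfrac7{12}\sigma\sqrt{6\omega},\qquad \alpha_2=\Lambda+\tfrac5{12}\sigma\sqrt{6\omega}.$$

**Lemma 1. (BUP-BOC)** *Consider any dictionary, any detector system and any $x\in\mathbb R^n$. Let $X_1$ be the sum of the $k$ largest block norms $\|x[j]\|_p$, and $X_2$ the sum of the others. Then*

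$$\alpha_1X_1\le\alpha_2X_2+\|\Phi x\|_H.\tag{7}$$

*Proof.* Relabel the blocks so that $a_j=\|x[j]\|_p$ is nonincreasing. Put $S=\{1,\dots,k\}$, $t_{vj}=\|A_{vj}x[j]\|_p$, and

$$C_j=N_j\cap\bigcup_{i\in S,\ i<j}N_i,\qquad o_j=\sum_{i\in S,\ i<j}O_{ij}.$$

Since $|C_j|\le o_j$, the Cauchy–Schwarz inequality gives

$$\sum_{v\in C_j}t_{vj}\le\sigma\sqrt{o_j}\,a_j.\tag{8}$$

*Step 1: assigning the detectors.* For $v\in\bigcup_{i\in S}N_i$, let $i(v)$ be the smallest $i$ with $v\in N_i$. From $H_v^T\Phi x=\sum_jA_{vj}x[j]$ we get

$$t_{v,i(v)}\le\|H_v^T\Phi x\|_p+\sum_{j\ne i(v)}t_{vj}.$$

We sum this inequality over these $v$. The detectors with $i(v)=i$ form the set $N_i\setminus C_i$. By (8), the left side is therefore at least $\sum_{i\in S}(g_i-\sigma\sqrt{o_i})a_i$.

On the right side, fix $j$. If $v\in N_j$ and $i(v)\ne j$, then $i(v)<j$, so $v\in C_j$. These terms are bounded by (8). If $v\notin N_j$, then $v\in N_{i(v)}\setminus N_j$. These terms total at most $a_j\sum_{i\in S\setminus\{j\}}\ell_{ij}$, which is at most $\Lambda_j(k-1)a_j$ for $j\in S$ and at most $\Lambda a_j$ otherwise.

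With $\theta_j=2$ for $j\in S$ and $\theta_j=1$ otherwise, we obtain

$$GX_1\le\Lambda X_2+\sigma\sum_j\theta_j\sqrt{o_j}\,a_j+\|\Phi x\|_H.\tag{9}$$

*Step 2: counting the overlaps.* We claim that $\Gamma_s=\sum_{j\le s}\theta_jo_j$ satisfies $\Gamma_s\le\omega s$ for every $s\le K$. Let $T=\{1,\dots,s\}$. Then $\Gamma_s=O(T,T)$ if $s\le k$, and $\Gamma_s=O(S,S)+O(S,T\setminus S)$ if $s>k$. For $s\le2k$ we have $\Gamma_s\le O(T,T)$, and (5) proves the claim.

For $s>2k$, split $T\setminus S$ into $c=\lceil(s-k)/k\rceil$ sets $T_l$ of size at most $k$. Note that $2\le c\le s/k$. Applying (5) to $S\cup T_l$ gives

$$O(S,S)+2O(S,T_l)\le2k\omega.$$

Summing over $l$ and using $c\geq2$ yields $2\Gamma_s\le2k\omega c\le2\omega s$, as claimed.

*Step 3: summation by parts.* With $a_{K+1}=0$,

$$\sum_j\theta_jo_ja_j=\sum_s\Gamma_s(a_s-a_{s+1})\le\omega\sum_ss(a_s-a_{s+1})=\omega(X_1+X_2).$$

Also $\sum_j\theta_ja_j=2X_1+X_2$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities now give

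$$\sum_j\theta_j\sqrt{o_j}\,a_j\le\sqrt{\frac\omega6}\sqrt{3(X_1+X_2)\cdot2(2X_1+X_2)}\le\frac{\sqrt{6\omega}}{12}(7X_1+5X_2).$$

Substitution in (9) proves (7). ☐

**Theorem 1.** *Let $\Phi$ be any dictionary. Suppose that some detector system satisfies*

$$\Lambda+\sigma\sqrt{6\omega}<G.\tag{10}$$

*(a) For every $0\le q\le1$, every block $k$-sparse $\beta_0$ is the unique solution of (2) with $y=\Phi\beta_0$.*

*(b) Let $\beta_0\in\mathbb R^n$ satisfy $\|y-\Phi\beta_0\|_H\le\varepsilon$, and let $E_k$ be the sum of all but its $k$ largest block norms. If $\hat\beta$ minimizes $\|\beta\|_{p,1}=\sum_j\|\beta[j]\|_p$ subject to $\|y-\Phi\beta\|_H\le\varepsilon$, then*

$$\|\hat\beta-\beta_0\|_{p,1}\le\frac{2(\alpha_1+\alpha_2)E_k+4\varepsilon}{\alpha_1-\alpha_2}.$$

*Proof.* Condition (10) says that $\alpha_1>\alpha_2$, and $\alpha_2\ge0$ by definition.

(a) Let $x\ne0$ lie in $\ker\Phi$, with ordered block norms $a_j$. Since $X_1>0$, Lemma 1 gives $X_1<X_2$. In particular $a_k>0$. As in [16],

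$$\sum_{j\le k}a_j^q\le a_k^{q-1}X_1<a_k^{q-1}X_2\le\sum_{j>k}a_j^q.$$

Let $S_0$ be the block support of $\beta_0$. As $\|\cdot\|_p^q$ is subadditive, replacing $\beta_0$ by $\beta_0+x$ raises the objective by at least

$$\sum_{j\notin S_0}\|x[j]\|_p^q-\sum_{j\in S_0}\|x[j]\|_p^q.$$

This is positive because $|S_0|\le k$.

(b) Let $x=\hat\beta-\beta_0$, so that $\|\Phi x\|_H\le2\varepsilon$. Let $Y_1$ be the sum of $\|x[j]\|_p$ over the $k$ largest blocks of $\beta_0$, and $Y_2$ the remaining sum. The inequality $\|\hat\beta\|_{p,1}\le\|\beta_0\|_{p,1}$ gives $Y_2-Y_1\le2E_k$. Since $Y_1\le X_1$ and $Y_2\ge X_2$, Lemma 1 gives $\alpha_1Y_1-\alpha_2Y_2\le2\varepsilon$. The result follows from

$$(\alpha_1-\alpha_2)(Y_1+Y_2)=(\alpha_1+\alpha_2)(Y_2-Y_1)+2(\alpha_1Y_1-\alpha_2Y_2).\qquad☐$$

The earlier conditions correspond to one private detector per block. In our notation, the condition of [4] asks for a matrix $H=[H_1,\dots,H_K]\in\mathbb R^{m\times n}$ such that the $d\times d$ blocks of $\Omega=I-H^T\Phi$ satisfy

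$$\max_j\max_{|S|\le k}\sum_{i\in S}\|\Omega_{ij}\|_{p\to p}<\frac12.\tag{11}$$

**Corollary 1.** *If (11) holds, or if the blocks have full column rank and (3) holds, then (10) holds for a system with $N_j=\{j\}$.*

*Proof.* For such a system $\omega=0$. Under (11), we have $g_j\ge1-\|\Omega_{jj}\|_{p\to p}$ and $\ell_{ij}=\|\Omega_{ij}\|_{p\to p}$, so $G>1/2>\Lambda$. Under (3), take $H_j^T=\Phi^\dagger[j]$. Then $g_j=1$ and $\ell_{ij}\le dM_{p,p}$, so $G-\Lambda\ge1-(2k-1)dM_{p,p}>0$. ☐

The next lemma records the limits of these two special cases. Bounds of this type are known [4], [5], and we include the short proof.

**Lemma 2.** *Suppose that the blocks have full column rank and $n\ge2m$. For every $p$, (3) forces $k<(1+\sqrt{2r})/2$. For $p=2$, (11) forces $k<\sqrt{2r+1}$.*

*Proof.* Let $P_j=\Phi[j]\Phi^\dagger[j]$. Eigenvalues are bounded by any operator norm, so for $i\ne j$,

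$$\operatorname{tr}(P_iP_j)=\operatorname{tr}\big(\Phi^\dagger[i]\Phi[j]\,\Phi^\dagger[j]\Phi[i]\big)\le d\,(dM_{p,p})^2.$$

Moreover $\operatorname{tr}\big((\sum_jP_j)^2\big)\ge(Kd)^2/m$. Hence $1+(K-1)(dM_{p,p})^2\ge K/r$. As $K\ge2r$, it follows that $(dM_{p,p})^2\ge1/(2r)$, which proves the first assertion.

For the second, restrict $\Omega$ to its first $K'=\lceil2r\rceil$ block rows and columns. This submatrix acts as the identity on a subspace of dimension at least $K'd-m\ge K'd/2$. Its squared Frobenius norm is thus at least $K'd/2$, and some $j$ has $\sum_{i\le K'}\|\Omega_{ij}\|_{2\to2}^2\ge1/2$. By (11), the $k$ largest terms total less than $1/4$, and each other term is less than $1/(4k^2)$. Therefore $k^2<K'$. ☐

### B. Evaluation of the Recovery Condition

From now on $p=2$. For $q=0$ this is no restriction, since (2) then does not depend on $p$. The energy and the leakage are obtained from singular values, and any feasible point of (4) bounds $\omega$. It remains to bound the gain from below.

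**Lemma 3.** *Fix $j$, and put $L=|N_j|$ and $Q_v=A_{vj}^TA_{vj}$ for $v\in N_j$.*

*(a) Let $\eta$ range over the vectors of positive integers indexed by $N_j$ with $\sum_v\eta_v\le9L$. There are fewer than $25^L$ of them, and*

$$\hat g_j^2=8L\min_\eta\lambda_{\min}\Big(\sum_vQ_v/\eta_v\Big)\qquad\text{satisfies}\qquad\tfrac89g_j^2\le\hat g_j^2\le g_j^2.$$

*(b) If $F>0$ and $F\|u\|_2^4-\sum_v(u^TQ_vu)^2$ is a sum of squares of quadratic forms in $u$, then*

$$g_j^2\ge\lambda_{\min}\Big(\sum_vQ_v\Big)^3\Big/F.$$

*Proof.* For a unit vector $u$, write $t_v=\|A_{vj}u\|_2$.

(a) The number of vectors is $\binom{9L}{L}\le(9e)^L<25^L$. For every $u$ and $\eta$,

$$g_j^2\le\Big(\sum_vt_v\Big)^2\le9L\sum_vt_v^2/\eta_v,$$

which is the lower bound. For the upper bound, take $u$ attaining $g_j$. If $g_j=0$, then all $t_v$ vanish and $\hat g_j=0$. Otherwise $\eta_v=\lfloor8Lt_v/g_j\rfloor+1$ is allowed, and $\sum_vt_v^2/\eta_v\le g_j^2/(8L)$.

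(b) Hölder's inequality gives $(\sum t_v^2)^3\le(\sum t_v)^2\sum t_v^4$, and $\sum t_v^4\le F$. ☐

The best $F$ in (b) is the value of a semidefinite program of size polynomial in $d$ [15].

We will use a detector system that can be read from the dictionary. Divide the rows into $V$ groups of $w$ consecutive rows. In the **row system**, $H_v^T$ selects group $v$, and $N_j$ consists of the groups on which $\Phi[j]$ is nonzero. Thus $A_{vj}$ is a $w\times d$ *tile* of $\Phi$. There is no leakage, and (10) becomes

$$6\,\omega\,\sigma^2<\min_jg_j^2.\tag{12}$$

### C. Exact Block-Sparse Recovery in Tiled Gaussian Dictionaries

**Definition 4.** *An* **$(L,D)$-Pattern** *is a matrix $B\in\{0,1\}^{K\times V}$ with row sums $L$, column sums $D$, and second largest singular value at most $\sqrt L+\sqrt D$.*

For $L,D\ge3$ and every $K=2^iD$, there is such a matrix with second singular value at most $\sqrt{L-1}+\sqrt{D-1}$ [17]. For fixed $L,D\ge3$, a uniformly random zero-one matrix with these row and column sums meets the latter bound up to $o(1)$, with probability tending to one as $K\to\infty$ [18]. Hence almost all such matrices are patterns.

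**Lemma 4.** *If $N_j=\{v:B_{jv}=1\}$ for an $(L,D)$-pattern $B$, then*

$$\frac\omega L\le\frac{2kD}K+2\sqrt{\frac DL}+\frac DL.$$

*Proof.* We have $O=BB^T-LI$. In (4), take $\gamma=LD/K$ and $Z=O-\gamma\mathbf 1\mathbf 1^T$. The vector $\mathbf 1$ is a top eigenvector of $BB^T$, with eigenvalue $LD$, so $Z\mathbf 1=-L\mathbf 1$. On $\mathbf 1^\perp$, the eigenvalues of $Z$ are at most $(\sqrt L+\sqrt D)^2-L$. ☐

This bound is useful when $L\gg D$, that is, when there are many more row groups than blocks. With $d=1$, such a dictionary could not be underdetermined. With long blocks it can, because a row group may be much thinner than a block.

Let $R\ge2$ be an integer, and set

$$D=17R,\qquad L=10^5D,\qquad d\ge L,\qquad w=\lceil16d/L\rceil.\tag{13}$$

Given an $(L,D)$-pattern $B$, the **tiled Gaussian dictionary** is drawn as follows. Every $w\times d$ tile $(v,j)$ with $B_{jv}=1$ is filled with independent standard Gaussian entries. The other tiles are zero. Each column is then scaled to unit $\ell_2$ norm.

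**Theorem 2.** *Under (13), for every $(L,D)$-pattern, the tiled Gaussian dictionary has $R\le n/m\le17R/16$. With probability at least $1-4n\,e^{-d/80}$, its row system satisfies (12), even with $\hat g_j$ in place of $g_j$, for all*

$$k\le\frac m{3000\,d}.\tag{14}$$

*On this event, the conclusions of Theorem 1 hold for $p=2$ and all such $k$. They are certified from $\Phi$ and $w$ in $2^{O(R)}\mathrm{poly}(n)$ operations.*

*Proof.* Each block occupies $\nu=Lw$ rows, where $16d\le\nu\le17d$. Since $V=KL/D$, we have $m=K\nu/D$. This gives the bounds on $n/m$.

Let $W$ be the $\nu\times d$ Gaussian matrix formed by the nonzero rows of one block, before scaling. On $\mathbb R^\nu$, let $\|z\|_*$ be the sum of the Euclidean norms of the $L$ groups of $z$. Then

$$\|z\|_1/\sqrt w\le\|z\|_*\le\sqrt L\,\|z\|_2.$$

A standard Gaussian vector $\xi$ therefore has $\mathbb E\|\xi\|_*\ge\sqrt{2L\nu/\pi}$.

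Gordon's inequality [19] states that, for any norm with $\|\cdot\|_*\le b\|\cdot\|_2$,

$$\mathbb E\min_{\|u\|_2=1}\|Wu\|_*\ge\mathbb E\|\xi\|_*-b\sqrt d.$$

The minimum is a $b$-Lipschitz function of $W$. By Gaussian concentration, it falls more than $b\delta$ below its mean with probability at most $e^{-\delta^2/2}$. We also use the following fact [20]: the singular values of a $\nu\times s$ standard Gaussian matrix, $s\le\nu$, lie between $\sqrt\nu-\sqrt s-\delta$ and $\sqrt\nu+\sqrt s+\delta$, each side failing with probability at most $e^{-\delta^2/2}$.

Take $b=\sqrt L$ and $\delta=\sqrt\nu/25$, and apply the last fact to $W$ and to each of its columns. We have $\sqrt d\le\sqrt\nu/4$ and $\nu\ge10^4$. Outside an event of probability at most $(2+2d)e^{-\nu/1250}\le4d\,e^{-d/80}$, it follows that

$$\min_{\|u\|_2=1}\|Wu\|_*\ge0.507\sqrt{L\nu},\qquad\|W\|_{2\to2}\le1.29\sqrt\nu,$$

and that all column norms lie in $[0.95\sqrt\nu,\,1.05\sqrt\nu]$. After scaling the columns, and by Lemma 3(a),

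$$g_j\ge0.482\sqrt L,\qquad\hat g_j\ge0.454\sqrt L,\qquad\|\Phi[j]\|_{2\to2}\le1.358.\tag{15}$$

By a union bound, (15) holds for all $K$ blocks with the stated probability. In that case $\hat g_j^2\ge\sigma^2L/9$ for every $j$.

Under (14), $kD/K=k\nu/m\le17/3000$. Lemma 4 gives

$$\frac\omega L\le\frac{34}{3000}+2\cdot10^{-5/2}+10^{-5}<0.0177<\frac1{54}.$$

Hence $6\omega\sigma^2<\sigma^2L/9\le\hat g_j^2$, as required.

The verification uses one eigenvalue computation of order $K$, and at most $25^L$ eigenvalue computations of order $d$ for each block. The final inequality has a fixed relative margin, so a fixed relative accuracy suffices. Since $L=O(R)$, the operation count follows. ☐

No dictionary allows $k>m/(2d)$, so (14) is optimal up to an absolute constant. On the same dictionaries, Lemma 2 confines (3), for every $p$, and (11), for $p=2$ and every contrast matrix, to $k=O(\sqrt{m/d})$.

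The probability bound is informative once $d$ exceeds a multiple of $\log n$. For smaller $d\ge L$, one may redraw each block until it meets the last two bounds in (15). Each attempt succeeds with probability above $0.99$. This gives (14) with a block length independent of $K$.

### D. Exact Block-Sparse Recovery using Semidefinite Programs Only

The factor $2^{O(R)}$ above comes from Lemma 3(a). For suitable blocks, Lemma 3(b) removes it, at the price of a lower sparsity level.

Let $h,w\ge1$, $L=4^h$ and $d=2^hw$. Let $\mathbb F$ be the field with $2^h$ elements, with trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. We use the $L$ classical dual BCH sign vectors (see [21])

$$s_{\phi,\psi}=\big((-1)^{\mathrm{Tr}(\phi z+\psi z^3)}\big)_{z\in\mathbb F},\qquad(\phi,\psi)\in\mathbb F^2.$$

Given sets $N_j$ of size $L$, label the elements of each $N_j$ bijectively by these vectors. Identify $u\in\mathbb R^d$ with a matrix $U\in\mathbb R^{2^h\times w}$. The **sign dictionary** has tiles $A_{vj}u=L^{-1/2}U^Ts$, where $s$ is the label of $v\in N_j$, and zero tiles elsewhere.

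**Theorem 3.** *Sign dictionaries have orthonormal blocks. In each of the following cases, the row system satisfies (12), and this is certified by (4) and Lemma 3(b) in time polynomial in the size of the dictionary.*

*(a) Let $1\le\tau<L$. Index the row groups by $\mathbb F_L^2$, and let the sets $N_j$ be the graphs of all polynomials over $\mathbb F_L$ of degree at most $\tau$, as in [22]. Then $r=L^{3/2}$ and $K=L^{\tau+1}$, and the certificate covers all*

$$k\le\frac{r^{2/3}}{36\,\tau}.$$

*(b) Let $R\ge2$ be an integer, $10^4R\le2^h<2\cdot10^4R$ and $D=2^hR$. Let the sets $N_j$ come from an $(L,D)$-pattern. Then $n/m=R$, and the certificate covers all*

$$k\le\frac r{1.2\cdot10^6\,R}.$$

*Proof.* The average of $s(z_1)\cdots s(z_l)$ over the sign vectors is $1$ if $\sum z_i=\sum z_i^3=0$, and is $0$ otherwise. It thus vanishes for two distinct indices. It also vanishes for four distinct indices, because $z_4=z_1+z_2+z_3$ implies

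$$\sum_{i=1}^4z_i^3=(z_1+z_2)(z_1+z_3)(z_2+z_3)\ne0.$$

With $Y=UU^T$, we have $\|A_{vj}u\|_2^2=s^TYs/L$. Consequently

$$\sum_v\|A_{vj}u\|_2^2=\operatorname{tr}Y=\|u\|_2^2,\qquad L\sum_v\|A_{vj}u\|_2^4=(\operatorname{tr}Y)^2+2\sum_{z\ne z'}Y_{zz'}^2.$$

The first identity shows that the blocks are orthonormal and that $\sigma=1$. The second gives

$$3\|u\|_2^4-L\sum_v\|A_{vj}u\|_2^4=2\sum_zY_{zz}^2+2\sum_{z\ne z'}\big(Y_{zz}Y_{z'z'}-Y_{zz'}^2\big).$$

By Lagrange's identity, each term of the last sum is a sum of squares of $2\times2$ minors of $U$. Lemma 3(b) therefore applies with $F=3/L$ and certifies $g_j^2\ge L/3$. For (12), it is now enough that $\omega<L/18$.

(a) Here $m=L^2w$, so $r=L^{3/2}$. Two distinct graphs share at most $\tau$ points. By (6), $\omega\le(2k-1)\tau<L/18$.

(b) Here $m=KLw/D$, so $r=2^hK/D=K/R$. The bound on $k$ gives $kD/K=2^hk/r\le1/60$. Also $D/L=R/2^h\le10^{-4}$. By Lemma 4, $\omega/L\le1/30+0.0201<1/18$. ☐

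## III. Conclusion

Allowing blocks to share detectors extends the block mutual incoherence condition to condition (10). For a general dictionary, this condition gives exact $\ell_{p,q}$ recovery for all $0\le q\le1$ and stable recovery for $q=1$. It holds whenever (11) does, or (3) does with blocks of full column rank. For $p=2$, it certifies the optimal order $m/d$ with high probability on tiled Gaussian dictionaries with $d\ge C(n/m+\log n)$, where the earlier conditions stop at order $\sqrt{m/d}$. The verification takes polynomial time when $n/m=O(\log n)$.

The constants are large and have not been optimized, so Theorem 2 is a statement about complexity rather than a practical procedure. We claim no improvement for dense Gaussian dictionaries. Two questions are left open: (1) whether the order $m/d$ can be certified in polynomial time when $n/m$ grows polynomially, and (2) whether, for random patterns, the required block length can be lowered from order $n/m$ to order $\log(n/m)$.

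## References

[1] F. Afdideh, R. Phlypo, and C. Jutten, "Recovery guarantees for mixed norm $\ell_{p_1,p_2}$ block sparse representations," in *Proc. EUSIPCO*, 2016.

[2] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] E. Elhamifar and R. Vidal, "Block-sparse recovery via convex optimization," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[4] A. Juditsky, F. Kılınç Karzan, A. Nemirovski, and B. Polyak, "Accuracy guaranties for $\ell_1$ recovery of block-sparse signals," *Ann. Statist.*, vol. 40, 2012.

[5] J. W. Iverson and J. Miller, "Exactly computing block restricted isometry constants with Young tableaux," arXiv:2612.19502, 2026.

[6] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Trans. Signal Process.*, vol. 57, 2009.

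[7] T. Wang, Q. Berthet, and Y. Plan, "Average-case hardness of RIP certification," in *Adv. Neural Inf. Process. Syst.*, 2016.

[8] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[9] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[10] V. Guruswami, J. R. Lee, and A. Wigderson, "Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals," in *Proc. RANDOM*, 2008.

[11] A. Bhattacharyya and V. Nair, "An explicit sparse recovery scheme in the $\ell_1$-norm," arXiv:1411.2344, 2014.

[12] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[13] R. M. Tanner, "Explicit concentrators from generalized $N$-gons," *SIAM J. Algebraic Discrete Methods*, vol. 5, 1984.

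[14] N. Alon, J. Edmonds, and M. Luby, "Linear time erasure codes with nearly optimal recovery," in *Proc. FOCS*, 1995.

[15] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *Proc. STOC*, 2012.

[16] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[17] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015.

[18] G. Brito, I. Dumitriu, and K. D. Harris, "Spectral gap in random bipartite biregular graphs and applications," *Combin. Probab. Comput.*, vol. 31, 2022.

[19] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

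[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[21] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

[22] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.
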